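# CONVEX-RATE STABILITY OF DECENTRALIZED RIEMANNIAN SGD FOR PCA FROM A RANDOM START

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known uniform stability bounds for decentralized Riemannian SGD grow exponentially in the training time $\sum_t\eta_t$. We show that for principal component analysis (PCA), a shared uniformly random starting point reduces this growth to the linear dependence known for convex losses. The result covers stochastic DPRGD and its adapt-then-combine variant on the sphere, Stiefel, and Grassmann manifolds. Consider rank $r$, $N$ samples in the unit ball, and $T$ iterations, and put $L=\log(3NT)$. Replacing one sample moves the output projector by $O(r^2L(1+\sum_t\eta_t)/N)$ in expectation, provided $\kappa^2\max_t\eta_t$ and $\kappa^2r^2L\sum_t\eta_t^2$ are below an absolute constant. Here $\kappa$ is a mixing time of the network. The bound holds for worst-case data and contains no eigengap, ambient dimension, or network factor. Single-agent examples on the circle show that the linear rate is attained, that every fixed start fails, and that the restriction on $\sum_t\eta_t^2$ is sharp up to logarithms. With that restriction tightened by a factor $\delta$, both methods also approach the global empirical minimum in time average, with probability at least $1-\delta-3/N$.

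## 1 INTRODUCTION

Uniform stability measures how much one training sample can change the output of a learning algorithm, and it bounds the expected generalization gap (Bousquet & Elisseeff, 2002). For smooth convex losses, SGD has stability $O(\sum_t\eta_t/N)$ (Hardt et al., 2016). Decentralized SGD has the same rate on every network (Richards & Rebeschini, 2020; Le Bars et al., 2024). For nonconvex losses, the same argument gives a bound exponential in $\sum_t\eta_t$.

Anonymous (2027) extended the nonconvex bound to decentralized projected Riemannian gradient descent (DPRGD) and an adapt-then-combine variant, DPRGD-ATC, on compact manifolds. That work shows that projection costs only a factor $\exp(C\sum_t\eta_t^2)$. The factor multiplies the Euclidean bound, which for PCA on the Stiefel manifold equals

$$\varepsilon_{\rm E}(T)=\frac1N\Big(\prod_{t<T}(1+8\eta_t)-1\Big).\tag{1}$$

The guarantee therefore expires at training time $O(\log N)$, long before PCA with a small eigengap is solved. The experiments in that work, all on PCA, report small sensitivities at much longer times.

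No estimate valid for every starting point can explain this. PCA has saddle points, and a run started at one can have constant sensitivity. A better bound must average over the start. Nor can the algorithms be replaced by a linear power iteration. Projection and disagreement produce nonlinear terms of total size $\sum_t\eta_t^2$, which may be far larger than the effect of one sample and which the saddles also amplify.

We keep these terms and absorb them into a change of the starting matrix. Each run then stays close to a linear iteration with a modified start. The change of variables can have very large derivatives. We bound the integrals of its minors by counting solutions of polynomial equations, and this count is independent of time, spectrum, and dimension.

**Informal theorem.** Run either method on rank-$r$ PCA from a shared uniformly random point. If the steps are small relative to the network mixing time, and $\sum_t\eta_t^2$ is small relative to the mixing time, rank, and $\log(NT)$, then on worst-case data

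$$\varepsilon(T)\le C\,r^2\log(3NT)\,\frac{1+\sum_{t<T}\eta_t}{N}.\tag{2}$$

Our contributions are:

- **Stability at the convex rate.** Theorem 2 proves (2) for both update orders and every rank. It allows any symmetric doubly stochastic mixing matrix with a spectral gap, applied once per step.
- **Limits of the guarantee.** Proposition 3 shows, for one agent on the circle, that the rate and the range of $\sum_t\eta_t^2$ are sharp up to logarithms, and that the random start is necessary.
- **Global optimization.** Theorem 4 gives time-averaged empirical error $O(r\log(2d/\delta)/\sum_t\eta_t)$ in dimension $d$, when the bound on $\sum_t\eta_t^2$ is scaled by the failure probability $\delta$. The stable runs thus have time to leave the saddles.

These results concern PCA. We make no claim for general losses on a manifold.

### 1.1 Related work

**Stability without convexity.** Gonen & Shalev-Shwartz (2017) treat empirical minimizers of strict saddle problems, including PCA with an eigengap. Charles & Papailiopoulos (2018) assume gradient domination or quadratic growth. Other guarantees use injected noise (Hardt & Price, 2014; Li et al., 2020). Chen et al. (2019) control leave-one-out trajectories of randomly initialized phase retrieval under Gaussian design. We know of no earlier uniform stability bound polynomial in training time for the methods studied here, even with one agent.

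**Random starts for PCA.** The closest conceptual antecedent is Carmon et al. (2019). They show that the expected projector onto $e^{Y/2}g$, for Gaussian $g$, is a Lipschitz function of $Y$. That result concerns a linear rank-one iteration, and it compares expectations rather than coupled outputs. Allen-Zhu & Li (2017) and Gu et al. (2026) prove gap-free convergence of Oja's method. The latter compare a random matrix product with its mean in Frobenius norm, a precursor of Lemma 7.

**Decentralized manifold optimization.** Chen et al. (2021), Deng & Hu (2025), and Nguyen & Uribe (2027) give stationarity guarantees for nonconvex objectives. Specialized decentralized eigensolvers, such as that of Ye & Zhang (2021), converge globally under an eigengap.

**Tools.** Our triangular boundary conditions come from Levinson's asymptotic integration (Levinson, 1948; Benzaid & Lutz, 1987). Determinant formulas for nonlinear shifts of Gaussian measure are classical (Ramer, 1974). The counting argument follows the integral geometry of Edelman & Kostlan (1995) and the dimension-free surface area bound of Kane (2011).

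## 2 PROBLEM, ALGORITHMS, AND STABILITY

Fix $1\le r<d$. Let $\mathcal M$ be the Stiefel manifold $\{x\in\mathbb R^{d\times r}:x^\top x=I\}$, which is the sphere when $r=1$, or the Grassmann manifold of rank-$r$ orthogonal projectors. Both carry the Frobenius metric. A model $x$ has projector $P=xx^\top$ in the first case and $P=x$ in the second. For $\|z\|\le1$, the loss is

$$\ell(x,z)=1-z^\top Pz .$$

With $A=zz^\top$, its Riemannian gradient is $-2(I-P)Ax$ on the Stiefel manifold and $-(PA+AP-2PAP)$ on the Grassmann manifold. The nearest-point projection $\mathcal P_{\mathcal M}$ is the polar factor and the leading rank-$r$ eigenprojector, respectively.

Each of $m$ agents holds $n$ samples, and $N=mn$. For the full dataset $S$, let $C_S=N^{-1}\sum_{z\in S}zz^\top$. The empirical risk is $F_S(x)=1-\operatorname{tr}(PC_S)$.

**Communication and updates.** Let $Q$ be nonnegative, symmetric, and doubly stochastic. Put $J=\mathbf 1\mathbf 1^\top/m$ and assume $\sigma=\|Q-J\|_2<1$. Define

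$$q_0=1,\qquad q_k=\|Q^k-J\|_{\infty\to\infty}\quad(k\ge1),\qquad \kappa=\sum_{k\ge0}q_k .$$

Since $q_k\le\min\{2,\sqrt m\,\sigma^k\}$, we have $1\le\kappa\le C\log(2m)/(1-\sigma)$.

At each iteration, every agent independently draws a uniform local sample and evaluates its gradient $g_i^t$ at $x_i^t$. Write $\mathcal I$ for the array of drawn indices. DPRGD and DPRGD-ATC are, respectively,

$$x_i^{t+1}=\mathcal P_{\mathcal M}\Big(\sum_jQ_{ij}x_j^t-\eta_tg_i^t\Big),\qquad 
x_i^{t+1}=\mathcal P_{\mathcal M}\Big(\sum_jQ_{ij}(x_j^t-\eta_tg_j^t)\Big).\tag{3}$$

The output at time $t$ is $\widehat x^t=\mathcal P_{\mathcal M}(m^{-1}\sum_ix_i^t)$, and $P_t$ denotes its projector.

**Assumption 1** (Start and steps)**.** *All agents start at the same uniformly distributed $x_0\in\mathcal M$, independent of $S$ and $\mathcal I$. The steps $\eta_0,\dots,\eta_{T-1}>0$ are deterministic. With $L=\log(3NT)$ and a sufficiently small absolute constant $c_0>0$,*

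$$\kappa^2\max_t\eta_t\le c_0,\qquad \kappa^2\sum_{t<T}\eta_t^2\le\frac{c_0}{r^2L}.\tag{4}$$

The training time $\sum_t\eta_t$ can be arbitrarily large under (4).

**Stability and generalization.** Write $S\sim S'$ when the datasets differ in at most one sample. Runs on $S$ and $S'$ share $x_0$ and $\mathcal I$. The uniform stability at time $t$ is

$$\varepsilon(t)=\sup_{S\sim S',\,\|z\|\le1}\mathbb E_{x_0,\mathcal I}\,\big|\ell(\widehat x^t(S),z)-\ell(\widehat x^t(S'),z)\big| .$$

For i.i.d. samples with population risk $F$, it satisfies $|\mathbb E[F(\widehat x^t)-F_S(\widehat x^t)]|\le\varepsilon(t)$ (Hardt et al., 2016, Theorem 2.2). The letters $c,C$ denote positive absolute constants.

## 3 STABILITY FROM A RANDOM START

**Theorem 2** (Stability at the convex rate)**.** *Under Assumption 1, both methods in (3) are well defined on either manifold. For every $S\sim S'$ and $t\le T$,*

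$$\mathbb E_{x_0,\mathcal I}\,\|P_t(S)-P_t(S')\|_F\le C\,r^2L\,\frac{1+\sum_{s<T}\eta_s}{N}.\tag{5}$$

*The same quantity bounds $\varepsilon(t)$ and, for i.i.d. data, the absolute expected generalization gap.*

**How the proof handles the saddles.** Let $\mathsf p(Y)$ be the projector onto the range of $Y$, and write $P_0=\mathsf p(G)$ for a Gaussian $d\times r$ matrix $G$.

First, the network output follows a linear stochastic iteration, with product matrices $\Phi_t$, up to nonlinear corrections of total size $\kappa^2\sum_t\eta_t^2$. The corrections lie in the span of outer products of the samples. This is what removes the ambient dimension.

Second, we construct matrices $H_t$ near the identity, depending on the whole trajectory, such that

$$P_t=\mathsf p\big(H_t^{-1}\Phi_t\widetilde G\big),\qquad \widetilde G=H_0G .$$

Expanding components of the corrections are carried back to time zero, and contracting components are carried forward. This uses only the order of the eigenvalues, so no gap is needed.

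Third, we integrate the sensitivity in the variable $\widetilde G$. The Jacobian determinant cancels the denominator of the inverse matrix in the sensitivity. What remains is a series of minors of rational maps of degree $2r$. Bézout's theorem bounds their Gaussian integrals uniformly in $\Phi_t$.

**Comparison with earlier bounds.** Take $T=N$ and $\eta_t=N^{-2/3}$, with rank and network fixed. Then (1) is exponential in $N^{1/3}$, whereas (5) is $O(N^{-2/3}\log N)$. As in the convex Euclidean theory, the network and the update order do not enter the bound. Here the network does enter the step restriction.

For PCA, uniform convergence already bounds the expected gap by $\sqrt{r/N}$. Theorem 2 improves on this for training times below $\sqrt N$, up to rank and logarithmic factors. Uniform convergence gives no control of sample sensitivity.

## 4 LIMITS OF THE GUARANTEE

**Proposition 3** (Lower bounds)**.** *Let $m=1$ and $\mathcal M=\mathbb S^1$, and use a constant step $\eta\le c$.*

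*(a) With a uniform start, $\varepsilon(T)\ge c\min\{1,\eta T/N\}$.*

*(b) With any fixed start, if $\eta T\ge C\log(1/\eta)$, then $\varepsilon(T)\ge c\min\{1,T/N\}$.*

*(c) With a uniform start, if $T=N$ and $\eta^2T\ge C\log(1/\eta)$, then $\varepsilon(T)\ge c\,\eta^{2/3}$.*

For $T=N$ and $\eta=N^{-2/3}$, part (b) gives constant sensitivity from every fixed start. A random start therefore improves stability by a polynomial factor in $N$.

In part (c), take $\eta^2T=C\log N$. The right side of (5) is then $O(\eta\log N)$, which is smaller than the lower bound for large $N$. Thus the allowed range of $\sum_t\eta_t^2$ cannot be enlarged by more than a factor of order $\log^2N$. We do not claim that the powers of $r$ and $\kappa$ are optimal.

## 5 CONVERGENCE TO THE GLOBAL EMPIRICAL MINIMUM

**Theorem 4** (Global optimization)**.** *Let $\delta\in(0,1)$. Suppose Assumption 1 holds, with the right side of the second inequality in (4) multiplied by $\delta$. For either method and every $S$, with probability at least $1-\delta-3/N$,*

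$$\sum_{t<T}\eta_t\Big(F_S(\widehat x^t)-\min_{\mathcal M}F_S\Big)\le C\,r\log(2d/\delta).$$

**Corollary 5** (Stability and accuracy)**.** *Let $\tau\ge1$ and $T\ge C\kappa^2r^2\tau^2L/\delta$. Use a uniform start and $\eta_t=\tau/T$, and return a uniformly chosen iterate with $t<T$. This output has stability $O(r^2L\tau/N)$. With probability at least $1-\delta-3/N$, its empirical error, averaged over the choice of iterate, is $O(r\log(2d/\delta)/\tau)$.*

The corollary follows by substitution in Theorems 2 and 4. At $\tau=\sqrt N$, both quantities are $N^{-1/2}$ up to rank and logarithmic factors, as in the convex theory.

**Optimality of the tradeoff.** Suppose an algorithm on the circle has empirical error at most $\alpha\in[1/N,1/4]$ with probability $3/4$ on every dataset. Let $k=\lceil4N\alpha\rceil$. Compare $k$ copies of $e_1$ with $k$ copies of $e_2$, padding both datasets with zeros. The losses at $e_1$ differ by at least $1/2$ with probability at least $1/2$. The datasets are $k$ replacements apart, so the stability is at least $1/(4k)\ge1/(20N\alpha)$. Hence the product of the two bounds in Corollary 5 is optimal on the circle, up to logarithms.

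## 6 CONCLUSION

For PCA, the exponential factor in the stability of decentralized Riemannian SGD comes from exceptional starting points. A shared random start removes it for both update orders, as long as the steps satisfy (4). The sum of squared steps, introduced by Anonymous (2027) to measure the cost of projection, also determines the range in which the convex rate holds. Sharp dependence on the rank and mixing time remains open.

## A COMPLETE PROOFS

In the proofs of Theorems 2 and 4, the constants $c,C$ do not depend on $c_0$, which is chosen last. A dot denotes a directional derivative. For full-rank $Y$, put $\mathsf p(Y)=Y(Y^\top Y)^{-1}Y^\top$. For invertible $W$, let $W\cdot P$ be the projector onto $W\operatorname{range}(P)$.

Fix $S\sim S'$. Put $a_t=2\eta_t$ on the Stiefel manifold and $a_t=\eta_t$ on the Grassmann manifold. If agent $i$ draws $z$ from $S$ and $z'$ from $S'$ at time $t$, define

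$$A_i^t=a_t\big[(1-\theta)zz^\top+\theta z'z'^\top\big],\qquad 0\le\theta\le1 .$$

Using $A_i^t$ in place of $a_tzz^\top$ in (3) interpolates between the two runs. Bars denote averages over agents. Set

$$M_t=I+\bar A^t\big|_{\theta=0},\qquad \Phi_t=M_{t-1}\cdots M_0,\qquad \beta=\frac1m\sum_{t<T}\eta_t\,\mathbf 1\{\text{the draws at time }t\text{ differ}\}.$$

Then $\mathbb E\beta\le\sum_t\eta_t/N$.

### A.1 Reduction of the network to one subspace

Let $z_1,\dots,z_{N+1}$ list $S$ and the replacement sample. On $\mathcal D=\operatorname{span}\{z_az_b^\top\}$, define

$$\|B\|_{\mathcal D}=\min\Big\{\sum|c_{ab}|:B=\sum c_{ab}z_az_b^\top\Big\}.$$

For any matrix $W$, put $[W]=\max_{a,b}|z_a^\top Wz_b|\le\|W\|_2$. Transposition preserves $\|\cdot\|_{\mathcal D}$, and

$$\|B\|_F\le\|B\|_{\mathcal D},\qquad \|BWB'\|_{\mathcal D}\le\|B\|_{\mathcal D}\,[W]\,\|B'\|_{\mathcal D}.\tag{6}$$

Let $\mathbb B$ be the convex set of symmetric matrices with $\|P\|_2\le1$.

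**Lemma 6** (Closed recursion)**.** *There are deterministic weights $w_t\ge0$ with $\omega:=\sum_tw_t\le C\kappa^2\sum_t\eta_t^2$ for which the following holds for every $\mathcal I$. The runs are well defined, and*

$$P_{t+1}=(I+E_t)M_t\cdot P_t .$$

*Here $E_t\in\mathcal D$ is a smooth function of $(P_0,\dots,P_t,\theta)\in\mathbb B^{t+1}\times[0,1]$. Throughout this domain,*

$$\epsilon:=\sum_t\|E_t\|_{\mathcal D}\le\omega+C\beta,\qquad 
\epsilon':=\sum_t\|\dot E_t\|_{\mathcal D}\le\sum_tw_t[\dot P_t]+C\beta|\dot\theta| .\tag{7}$$

*Proof.* **Coordinates.** Let $X$ have orthonormal columns and put $P=XX^\top$. For $u=(\Xi,\Theta)\in\mathcal D^2$, with the sum norm, write

$$V=I+\Xi+P\Theta,\qquad X_u=VX .$$

Call a map *tame* if its components are series of monomials $D_1W_1D_2\cdots W_{k-1}D_k$ with $k\ge1$, whose absolute coefficients in degree $k$ sum to at most $C^k$. Each $D_j\in\mathcal D$ is a component of an argument or its transpose, and each $W_j$ is $I$ or $P$. For small arguments, such a series is defined for every $P$ near $\mathbb B$. Its linear part does not contain $P$. By (6), if the arguments $u$ have norm at most $\delta\le c$, its nonlinear part $\rho$ satisfies

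$$\|\rho\|\le C\delta^2,\qquad \|\dot\rho\|\le C\delta\|\dot u\|+C\delta^2[\dot P].\tag{8}$$

The following four operations are tame.

*Gradient.* For $A\in\mathcal D$, put $D=V^\top AV$. Then $(I-X_uX_u^\top)AX_u=(\Xi'+P\Theta')X$, where

$$\Xi'=AV-\Xi PD,\qquad \Theta'=-D-\Theta PD .$$

The linear part is $(A,-A)$.

*Polar projection.* We have $X_u^\top X_u=I+X^\top DX$, where

$$D=\Xi+\Xi^\top+\Theta+\Theta^\top+\Xi^\top\Xi+\Xi^\top P\Theta+\Theta^\top P\Xi+\Theta^\top P\Theta .$$

Put $D'=\sum_{k\ge1}\binom{-1/2}{k}D(PD)^{k-1}$. The polar factor of $X_u$ is $V(I+PD')X$, which has coordinates $(\Xi+\Xi PD',\ \Theta+D'+\Theta PD')$. The linear part is

$$\Pi u=\big(\Xi,\ \Theta-\tfrac12(\Xi+\Xi^\top+\Theta+\Theta^\top)\big).$$

*Change of frame.* Suppose $X^+=X_u$ is orthonormal, with projector $P^+$. Given $(\Xi',\Theta')$, put $D=(I+\Theta P)^{-1}\Theta'$. Since $X(I+X^\top\Theta X)=X^+-\Xi X$, we have $P\Theta'X=(X^+-\Xi X)X^\top DX$. Substituting $X=V^{-1}X^+$ gives

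$$(\Xi'+P\Theta')X=\big((\Xi'-\Xi PD)V^{-1}+P^+V^{-\top}DV^{-1}\big)X^+ .$$

The new coordinates are therefore $((\Xi'-\Xi PD)V^{-1},\,V^{-\top}DV^{-1})$. Their linear part is $(\Xi',\Theta')$.

*Range.* Since $(I+P\Theta)X$ has the same range as $X$,

$$\mathsf p(X_u)=\big(I+\Xi(I+P\Theta)^{-1}\big)\cdot P .$$

On the Grassmann manifold, represent a model as $X_uX_u^\top$ with $X_u$ orthonormal. Every matrix to be projected then has the form $P+W$, where $W=\sum_{i,j\in\{0,1\}}P^iD_{ij}P^j$ and the $D_{ij}$ are tame. Its leading eigenprojector is

$$P'=\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=1/2}\sum_{k\ge0}R(WR)^k\,d\zeta,\qquad R=\frac P{\zeta-1}+\frac{I-P}\zeta .$$

Thus $P'X$ has tame coordinates. Its first-order term is $(I-P)WX$, with coordinates $(D,-D)$ for $D=D_{00}+D_{01}$. Take its polar factor as the new basis. To first order, a model $X_uX_u^\top$ contributes $\Xi$ to $D$ and a gradient step contributes $A$. So the same description applies with $\Pi(\Xi,\Theta)=(\Xi,-\Xi)$.

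On both manifolds, $\Pi^2=\Pi$ and $\|\Pi\|\le2$. Moreover, $\Pi$ preserves the first component and fixes $(A,-A)$.

**One iteration.** Use the output at time $t$ as the frame $X$. Let $u_i^t=(\Xi_i^t,\Theta_i^t)$ be the agents' coordinates, with $u^0=0$, and put $h_i^t=(A_i^t,-A_i^t)$. Let $Q'=I$ for DPRGD and $Q'=Q$ for DPRGD-ATC.

In this frame, the updated agents have coordinates with linear part $\Pi Qu^t+Q'h^t$. The new output has coordinates with linear part $\Pi\bar u^t+\bar h^t$. Changing frame and taking the range gives

$$u^{t+1}=\Pi(Q-J)u^t+(Q'-J)h^t+\rho^t,\qquad P_{t+1}=(I+\bar A^t+\bar\Xi^t+\rho_*^t)\cdot P_t .\tag{9}$$

The explicit formulas define $u^{t+1}$ and $\rho_*^t$ for arbitrary inputs $P_0,\dots,P_t\in\mathbb B$.

The iteration composes a fixed number of tame maps with doubly stochastic averages. Such averages contract both the maximum norm and the norm $\|u\|_{\rm av}=m^{-1}\sum_i\|u_i\|$. Suppose $\max_i\|u_i^t\|+\max_i\|h_i^t\|\le\delta_t\le c$. Then (8) gives

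$$\max_i\|\rho_i^t\|+\|\rho_*^t\|\le C_1\delta_t^2,\qquad 
y_t:=\|\dot\rho^t\|_{\rm av}+\|\dot\rho_*^t\|\le C\delta_t\big(\|\dot u^t\|_{\rm av}+\|\dot h^t\|_{\rm av}\big)+C\delta_t^2[\dot P_t].\tag{10}$$

**Summation over time.** Because $Q$ is symmetric, $(\Pi(Q-J))^k$ has norm at most $2q_k$ in both norms. Also $\|h_i^t\|\le4\eta_t$. By (9), we may therefore take

$$\delta_t=4\eta_t+2\sum_{s<t}q_{t-1-s}(8\eta_s+C_1\delta_s^2).$$

Induction and (4) give $\delta_t\le21\kappa\max_s\eta_s$, so $\kappa\delta_t\le21c_0$. In particular, all series converge and all projections are unique. Young's convolution inequality gives

$$\|\delta\|_{\ell_2}\le20\kappa\|\eta\|_{\ell_2}+42C_1c_0\|\delta\|_{\ell_2},$$

so $\sum_t\delta_t^2\le C\kappa^2\sum_t\eta_t^2$.

Next, $\sum_t\|\dot h^t\|_{\rm av}\le C\beta|\dot\theta|$. Differentiating (9) gives

$$\sum_t\|\dot u^t\|_{\rm av}\le C\kappa\Big(\beta|\dot\theta|+\sum_ty_t\Big).$$

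Insert this in (10) and absorb the last sum, using $\kappa\delta_t\le21c_0$. The result is

$$\sum_ty_t\le C\beta|\dot\theta|+C\sum_t\delta_t^2[\dot P_t].$$

Finally, the linear terms in the first equation of (9) have mean zero, so $\bar u^{t+1}=\bar\rho^t$. Define

$$E_t=\big(\bar A^t-\bar A^t|_{\theta=0}+\bar\Xi^t+\rho_*^t\big)M_t^{-1},\qquad w_t=C\delta_t^2 .$$

Right multiplication by $M_t^{-1}$ has norm at most $2$ on $\mathcal D$, by its Neumann series. This proves (7). ∎

### A.2 Diagonalization of the random product

Choose coordinates in which $C_S=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. Put $\Lambda_t=\mathbb EM_t=I+a_tC_S$ and $\Lambda_{t,s}=\Lambda_{t-1}\cdots\Lambda_s$ for $t\ge s$. In Frobenius norm, $W\mapsto\Lambda_{t,s}W\Lambda_{t,s}^{-1}$ is nonexpansive on lower triangular matrices. Its inverse is nonexpansive on upper triangular matrices.

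**Lemma 7** (Gap-free diagonalization)**.** *With probability at least $1-1/N$ over $\mathcal I$, there are matrices $R_0,\dots,R_T$ such that*

$$\|R_t-I\|_F\le1/12,\qquad M_tR_t=R_{t+1}\Lambda_t .$$

*Proof.* Write $M_t=\Lambda_t(I+\Delta_t)$. The matrices $\Delta_t$ are independent and centered, with $\|\Delta_t\|_F\le C\eta_t$.

Any sufficiently small $\Delta$ has a factorization $I+\Delta=(I+l)(I+\upsilon)$, with $l$ strictly lower triangular and $\upsilon$ upper triangular. Indeed, $l+\upsilon=\Delta-l\upsilon$ is a contraction equation in Frobenius norm. Each of $l,\upsilon$ differs from the corresponding triangular part of $\Delta$ by $O(\|\Delta\|_F^2)$.

Starting from $\Gamma_0=I$ and $U_{s,s}=I$, define

$$I+\Gamma_t^{-1}\Delta_t\Gamma_t=(I+l_t)(I+\upsilon_t),\qquad \Gamma_{t+1}=\Lambda_t\Gamma_t(I+l_t)\Lambda_t^{-1},$$

$$U_{t+1,s}=(I+\Lambda_{t,s}^{-1}\upsilon_t\Lambda_{t,s})\,U_{t,s}.$$

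If any of these matrices leaves the Frobenius ball of radius $1/2$ about $I$, set all later $l_t,\upsilon_t$ to zero. Each $\Gamma_t$ is unit lower triangular, and

$$\Gamma_t-I=\sum_{j<t}\Lambda_{t,j}\Gamma_jl_j\Lambda_{t,j}^{-1},\qquad 
U_{t,s}-I=\sum_{s\le j<t}\Lambda_{j,s}^{-1}\upsilon_j\Lambda_{j,s}U_{j,s}.$$

In each sum, the $j$th term is a martingale difference of norm at most $C\eta_j$, plus a term of norm at most $C\eta_j^2$.

For Hilbert-valued martingale differences with $\|d_j\|\le b_j$, Pinelis (1994, Theorem 3.5) gives

$$\mathbb P\Big(\max_t\Big\|\sum_{j<t}d_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_j b_j^2}\Big).$$

Apply this to the first sum for each $t$, and to the second for each $s$. Since $\sum_j\eta_j^2\le c_0/L$, all $\Gamma_t$ and $U_{t,s}$ lie within $1/50$ of $I$, except with probability $4Te^{-3L}\le1/N$.

On this event no stopping occurs. Hence $M_t\Gamma_t=\Gamma_{t+1}\Lambda_t(I+\upsilon_t)$, and induction gives

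$$M_{T-1}\cdots M_s\,\Gamma_s=\Gamma_T\Lambda_{T,s}U_{T,s}.$$

Take $R_s=\Gamma_sU_{T,s}^{-1}$. Comparing this identity at $s$ and $s+1$ gives $M_sR_s=R_{s+1}\Lambda_s$. ∎

### A.3 Absorbing the nonlinear terms

Call $\mathcal I$ *regular* if the conclusion of Lemma 7 holds and $\beta\le c_0/(rL)$. For such an array, (7) gives $\epsilon\le Cc_0/(rL)$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^{d\times r}$.

**Lemma 8** (Conjugation to the linear iteration)**.** *Fix a regular $\mathcal I$. There are smooth matrix functions $H_t=I+K_t$ of $(P_0,\dots,P_{T-1},\theta)\in\mathbb B^T\times[0,1]$ such that*

$$H_{t+1}(I+E_t)M_t=M_tH_t,\qquad \det H_0=1,\qquad \|K_t\|_F\le C\epsilon,\qquad \|\dot K_t\|_F\le C\epsilon' .\tag{11}$$

*There is also a set $\Omega\subset\mathbb R^{d\times r}$ of Gaussian measure at least $1-1/N$ such that, for $G\in\Omega$ and all values of the arguments,*

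$$\|K_0G\|_F\le C\epsilon\sqrt{rL},\qquad \|\dot K_0G\|_F\le C\epsilon'\sqrt{rL},\qquad \gamma(G)\le C\gamma(H_0G).\tag{12}$$

*Proof.* Let $\operatorname{low}$ take the lower triangular part, including the diagonal, and let $\operatorname{up}$ take the remainder. For $0\le t\le T$ and $1\le s\le T$, define

$$\mathcal G_{ts}W=\begin{cases}-R_t\Lambda_{t,s}\operatorname{low}(R_s^{-1}WR_s)\,\Lambda_{t,s}^{-1}R_t^{-1},&s\le t,\\[2pt] \phantom{-}R_t\Lambda_{s,t}^{-1}\operatorname{up}(R_s^{-1}WR_s)\,\Lambda_{s,t}R_t^{-1},&s>t.\end{cases}$$

In Frobenius norm, these operators have norm at most $(13/11)^2<2$. Lemma 7 gives

$$M_t(\mathcal G_{ts}W)M_t^{-1}=\mathcal G_{t+1,s}W+\mathbf 1\{s=t+1\}W .$$

Solve

$$K_t=\sum_{s=1}^T\mathcal G_{ts}\big((I+K_s)E_{s-1}\big)$$

by its Neumann series. Then $M_tK_tM_t^{-1}=K_{t+1}+H_{t+1}E_t$, which is the first identity in (11). The matrix $R_0^{-1}K_0R_0$ is strictly upper triangular, so $\det H_0=1$.

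Define finite sets of matrices by $\mathcal W_{t,0}=\{I\}$ and

$$\mathcal W_{t,k}=\big\{\mathcal G_{ts}(Wz_az_b^\top):\ 1\le s\le T,\ W\in\mathcal W_{s,k-1},\ a,b\le N+1\big\}.$$

For $k\ge1$, this set has at most $e^{2kL}$ elements, each of Frobenius norm at most $2^k$. The $k$th term in the series for $K_t$ is a linear combination of these elements, with absolute coefficients summing to at most $\epsilon^k$. For its derivative, the corresponding sum is at most $k\epsilon^{k-1}\epsilon'$. This proves the remaining bounds in (11).

The elements of $\mathcal W_{0,k}$ are traceless and do not depend on $G$. For a fixed traceless $W$, the standard Gaussian norm and quadratic form inequalities give

$$\|WG\|_F\le\|W\|_F(\sqrt r+\sqrt{2x}),\qquad |\operatorname{tr}(G^\top WG)|\le C\|W\|_F(\sqrt{rx}+x),$$

except with probability $3e^{-x}$. Let $\Omega$ be the event that these hold with $x=4kL$ for every $k\ge1$ and $W\in\mathcal W_{0,k}$. Its complement has probability at most $3\sum_{k\ge1}e^{-2kL}\le1/N$.

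Summing the series on $\Omega$ gives the first two bounds in (12), as well as $|\operatorname{tr}(G^\top K_0G)|\le C\epsilon rL$. Hence $\|H_0G\|_F^2-\|G\|_F^2\le C$, which is the third bound. ∎

### A.4 Gaussian integrals of minors

**Lemma 9** (Uniform bound on minors)**.** *Let $B_1,\dots,B_k$ be invertible $d\times d$ matrices, and let $\mathsf D_j(G)$ be the derivative of $G\mapsto\mathsf p(B_jG)$. Define*

$$\mathcal N(G)^2=\sum_{e_1,\dots,e_k}\|\mathsf D_1^*e_1\wedge\dots\wedge\mathsf D_k^*e_k\|^2,$$

*where each $e_j$ runs over an orthonormal basis of the symmetric matrices. For standard Gaussian $G$,*

$$\mathbb E\,\mathcal N(G)\le(3r^{3/2})^k .$$

*Proof.* For symmetric matrices $\xi_j$, put $f_j(G)=\langle\xi_j,\mathsf p(B_jG)\rangle$ and $\mathcal V=\|\nabla f_1\wedge\dots\wedge\nabla f_k\|$. We first show that, for fixed $\xi_j$ and $b>0$,

$$\mathbb E_G\big[\mathcal V\,\mathbf 1\{\max_j|f_j|\le b\}\big]\le(2b)^k(2r)^k(2\pi)^{-k/2}.\tag{13}$$

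Take independent Gaussian matrices $G_0,\dots,G_k$. For $y\in\mathbb S^k$, set $G(y)=\sum_iy_iG_i$. Where $G(y)$ has full rank, put $\varphi(y)=(f_j(G(y)))_{j\le k}$.

Each $f_j$ is a ratio of homogeneous polynomials of degree $2r$, by the adjugate formula for the inverse in $\mathsf p$. A regular preimage of a point under $\varphi$ is thus an isolated projective zero of $k$ homogeneous polynomials of degree $2r$. Bézout's theorem allows at most $(2r)^k$ such zeros, and hence at most $2(2r)^k$ points on the sphere. The area formula gives

$$\int_{\mathbb S^k}|\det D\varphi|\,\mathbf 1\{\|\varphi\|_\infty\le b\}\le2(2r)^k(2b)^k .$$

At each $y$, the matrix $G(y)$ and its derivatives along an orthonormal tangent frame are independent standard Gaussians. The expected integrand is therefore the left side of (13) multiplied by the mean absolute determinant of a $k\times k$ Gaussian matrix. That mean is $2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$. Its product with $\operatorname{vol}(\mathbb S^k)$ is $2(2\pi)^{k/2}$, which proves (13).

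Now fix $G$, and let the $\xi_j$ be independent standard Gaussian symmetric matrices. Then $\mathcal N^2=\mathbb E_\xi\mathcal V^2$. A centered Gaussian vector $Z$ in Euclidean space satisfies $(\mathbb E\|Z\|^2)^{1/2}\le\sqrt{\pi/2}\,\mathbb E\|Z\|$. Applying this in each $\xi_j$, with Minkowski's integral inequality between applications, gives

$$\mathcal N\le(\pi/2)^{k/2}\,\mathbb E_\xi\mathcal V .$$

Projectors of rank $r$ have constant Frobenius norm, so $\mathsf p(B_jG)$ is orthogonal to the range of $\mathsf D_j$. Consequently $f_j(G)$ is a centered Gaussian of variance $r$, independent of $\nabla f_j=\mathsf D_j^*\xi_j$. It satisfies $|f_j|\le\sqrt r$ with probability greater than $2/3$. Hence

$$\mathcal N\le(\pi/2)^{k/2}(3/2)^k\,\mathbb E_\xi\big[\mathcal V\,\mathbf 1\{\max_j|f_j|\le\sqrt r\}\big].$$

Average over $G$ and apply (13) with $b=\sqrt r$. ∎

### A.5 Proof of Theorem 2

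Realize the start as the polar factor of a standard Gaussian $G$, or as $\mathsf p(G)$ on the Grassmann manifold. By Lemma 6, each $P_t$ is a smooth function of $(G,\theta)$ for full-rank $G$.

Fix a regular $\mathcal I$ and evaluate $H_t$ along the trajectory. Put

$$\widetilde G=H_0G,\qquad \widetilde P_t=\mathsf p(\Phi_t\widetilde G).$$

The first identity in (11) gives $P_t=H_t^{-1}\cdot\widetilde P_t$.

The derivative of $\mathsf p$ at $Y$ is $(I-\mathsf p(Y))\dot YY^\dagger$ plus its transpose, where $Y^\dagger$ is the pseudoinverse. Apply this with $Y=H_t^{-1}\widetilde X$, where $\widetilde X$ is an orthonormal basis for $\widetilde P_t$ and $\dot{\widetilde X}=\dot{\widetilde P}_t\widetilde X$. We obtain

$$\dot P_t=\mathcal L_t\dot{\widetilde P}_t+\mathcal L_t'\dot K_t ,\tag{14}$$

where $\mathcal L_t$ and $\mathcal L'_t$ have norm at most $C$ in Frobenius norm. The same formula defines $\mathcal L_t$ on all symmetric matrices.

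**The map $G\mapsto\widetilde G$ is injective.** Fix $\theta$, and suppose two starts give the same $\widetilde G$. Let $D$ be the largest Frobenius distance between their projectors $P_t$, $t\le T$. Integrate (7) and (11) along the segment joining the two trajectories in $\mathbb B^T$. This shows that their matrices $K_t$ differ by at most $C\omega D$. Their $\widetilde P_t$ agree, so $D\le C\omega D$ and $D=0$. The matrices $H_0$ then agree, and so do the starts.

**Its differential.** Given symmetric matrices $\xi_t$ and a scalar $\dot\theta$, consider the linear system

$$\dot P_t=\mathcal L_t\xi_t+\mathcal L'_t\dot K_t,$$

where $\dot K_t$ is the differential of $K_t$ applied to $(\dot P_0,\dots,\dot P_{T-1},\dot\theta)$. Any solution has $[\dot P_t]\le[\mathcal L_t\xi_t]+C\epsilon'$. Inserting this in (7) and absorbing $C\omega\epsilon'$ gives

$$\epsilon'\le2\sum_{s<T}w_s[\mathcal L_s\xi_s]+C\beta|\dot\theta| .\tag{15}$$

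The homogeneous system has only the zero solution, so the system is uniquely solvable. By linearity, we can write

$$\dot K_0G=\sum_{s<T}V_s\xi_s+v\dot\theta .$$

For $G\in\Omega$, (12) and (15) give $\|v\|_F\le C\beta\sqrt{rL}$ and $\|V_s\xi\|_F\le Cw_s\sqrt{rL}\,[\mathcal L_s\xi]$.

For standard Gaussian $\xi$, the quantity $[\mathcal L_s\xi]$ is the largest absolute value among $(N+1)^2$ centered Gaussians of bounded variance. Its second moment is at most $CL$. Thus, on $\Omega$, the Hilbert–Schmidt norms satisfy

$$\|V_s\|_{\rm HS}=\big(\mathbb E_\xi\|V_s\xi\|_F^2\big)^{1/2}\le Cw_s\sqrt r\,L .\tag{16}$$

Let $\mathsf D_s$ be the derivative of $\widetilde G\mapsto\mathsf p(\Phi_s\widetilde G)$, and put $\mathcal K=\sum_{s<T}V_s\mathsf D_s$. By (14), variations of the actual trajectory solve the linear system with $\xi_s=\mathsf D_s\dot{\widetilde G}$. Differentiating $\widetilde G=H_0G$ gives

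$$H_0\dot G=(I-\mathcal K)\dot{\widetilde G}-v\dot\theta .$$

Take $\dot\theta=0$. Since $\det H_0=1$, both $I-\mathcal K$ and the derivative of $G\mapsto\widetilde G$ are invertible, with reciprocal determinants. Taking $\dot G=0$ instead gives

$$\partial_\theta\widetilde G=(I-\mathcal K)^{-1}v .$$

**Change of variables.** Fix $\theta$, and let $\widetilde\Omega$ be the image of the full-rank matrices in $\Omega$. Injectivity and the density bound in (12) give

$$\mathbb E_G\big[\mathbf 1_\Omega\|\partial_\theta\widetilde P_t\|_F\big]\le C\int_{\widetilde\Omega}\big\|\mathsf D_t\operatorname{adj}(I-\mathcal K)v\big\|_F\,\gamma(\widetilde G)\,d\widetilde G .\tag{17}$$

Write $\mathcal K=\sum_\alpha v_\alpha\otimes b_\alpha$. Here $\alpha=(s,e)$, the matrix $e$ runs over an orthonormal basis of the symmetric matrices, $v_\alpha=V_se$, and $b_\alpha=\mathsf D_s^*e$. Expand $\det(I-\mathcal K-\lambda\,v\otimes b)$ in principal minors and take the coefficient of $\lambda$. This gives the finite sum

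$$\langle b,\operatorname{adj}(I-\mathcal K)v\rangle=\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{\alpha_1,\dots,\alpha_k}\big\langle b\wedge b_{\alpha_1}\wedge\dots\wedge b_{\alpha_k},\ v\wedge v_{\alpha_1}\wedge\dots\wedge v_{\alpha_k}\big\rangle .$$

Set $b=\mathsf D_t^*e_0$ and take the $\ell_2$ norm over basis elements $e_0$. Hadamard's inequality and Cauchy–Schwarz over the remaining basis elements yield

$$\|\mathsf D_t\operatorname{adj}(I-\mathcal K)v\|_F\le\|v\|_F\sum_{k\ge0}\frac1{k!}\sum_{s_1,\dots,s_k}\mathcal N_{t,s_1,\dots,s_k}(\widetilde G)\prod_{j=1}^k\|V_{s_j}\|_{\rm HS}.$$

Here $\mathcal N_{t,s_1,\dots,s_k}$ is the function in Lemma 9 for $\Phi_t,\Phi_{s_1},\dots,\Phi_{s_k}$. These matrices do not depend on the start.

Use (16) and the bound on $v$, extend the integral in (17) to the whole space, and apply Lemma 9. We obtain

$$\mathbb E_G\big[\mathbf 1_\Omega\|\partial_\theta\widetilde P_t\|_F\big]\le C\beta r^2\sqrt L\,\exp(Cr^2L\omega)\le C\beta r^2\sqrt L ,$$

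where the last step uses (4).

**Return to the algorithm.** Equations (11), (14), and (15) imply

$$\|\partial_\theta P_t\|_F\le C\|\partial_\theta\widetilde P_t\|_F+C\sum_{s<T}w_s\|\partial_\theta\widetilde P_s\|_F+C\beta .$$

The set $\Omega$ does not depend on $\theta$. Integrating over $\theta\in[0,1]$ therefore gives, for every regular $\mathcal I$,

$$\mathbb E_G\big[\mathbf 1_\Omega\|P_t(S)-P_t(S')\|_F\big]\le Cr^2\sqrt L\,\beta .$$

By Lemmas 7 and 8 and Markov's inequality, the remaining event has probability at most $2/N+rL\,\mathbb E\beta/c_0$. On it, the distance between the projectors is at most $\sqrt{2r}$. Since $c_0$ is an absolute constant and $\mathbb E\beta\le\sum_s\eta_s/N$, this proves (5).

Finally, $|z^\top(P-P')z|\le\|P-P'\|_F$ gives the stability and generalization statements. ∎

### A.6 Proof of Proposition 3

Write $x=(\cos\phi,\sin\phi)$ and $z_*=(e_1+e_2)/\sqrt2$. The samples $e_2$, $e_1$, and $z_*$ change $\phi$ by, respectively,

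$$\arctan(\eta\sin2\phi),\qquad -\arctan(\eta\sin2\phi),\qquad \arctan(\eta\cos2\phi).$$

For small $\eta$, all three update maps are increasing and preserve $[0,\pi/2]$. We test at $e_2$, where the loss is $\cos^2\phi$. A *hit* is a draw of the replaced index.

**(a)** Let $S$ consist of zeros, and replace one of them by $e_2$. With constant probability, $\phi_0\in[\pi/8,\pi/4]$. Each hit then raises the angle of the second run by at least $c\eta$ until it reaches $3\pi/8$. After $h$ hits, the losses differ by at least $c(1-e^{-\eta h})$. For $h$ binomial with parameters $T$ and $1/N$, the expectation is at least $c\min\{1,\eta T/N\}$.

**(b)** Rotate coordinates so that $\phi_0=0$. Let $S$ consist of copies of $e_2$, and replace one by $z_*$. The first run never moves.

With probability at least $c\min\{1,T/N\}$, there is a hit in the first half of the run. The first hit moves the second run to $\phi\ge\eta/2$. On $[0,\pi/8]$, both available maps multiply $\phi$ by at least $1+c\eta$. The run therefore reaches $\pi/8$ within $C\log(1/\eta)/\eta$ further steps. By monotonicity it stays at or above $\pi/8$, so the losses differ by at least $\sin^2(\pi/8)$.

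**(c)** Let the $N-1$ common samples be copies of $e_1$ and $e_2$, with a fraction $\frac12+\frac\eta4+O(\eta^2)$ equal to $e_2$. This is possible because $\eta^2N\ge1$. The remaining sample is $0$ in $S$ and $z_*$ in $S'$.

First consider steps using the common samples. Put $a=2\eta$ and $s=\log\tan\phi$. The sample $e_2$ multiplies $\tan\phi$ by $(1+a\cos^2\phi)/(1-a\sin^2\phi)$. The sample $e_1$ gives the same factor with $a$ replaced by $-a$. Thus $s$ changes by $\pm a+\frac{a^2}2\tanh s+O(a^3)$. Taylor's formula gives

$$\mathbb Ef(s^+)-f(s)=a^2\big(\mu f'+\tfrac12f''\big)+O(a^3)\sup_{|y-s|\le2a}\sum_{j=1}^3|f^{(j)}(y)|,\qquad \mu=\tfrac14+\tfrac12\tanh s .$$

We use the bounded functions

$$f_\lambda(s)=\int_{-\infty}^se^{-\lambda y}\operatorname{sech}y\,dy\quad(\lambda=\tfrac13,\tfrac23),\qquad g(s)=e^{-s/4}\sqrt{\operatorname{sech}s}.$$

They satisfy

$$\mu f_\lambda'+\tfrac12f_\lambda''=\big(\tfrac14-\tfrac\lambda2\big)f_\lambda',\qquad \mu g'+\tfrac12g''=-\tfrac12(\mu^2+\mu')g\le-cg .$$

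The Taylor errors are $O(a^3f_\lambda')$ and $O(a^3g)$. For small $a$, it follows that $f_{1/3}(s_t)$ is a submartingale, $f_{2/3}(s_t)$ is a supermartingale, and $\mathbb Eg(s_t)\le Ce^{-c\eta^2t}$. Also $f_\lambda(s)$ is comparable to $\min\{1,e^{(1-\lambda)s}\}$, and $g(s)\ge e^{-|s|}$.

Put $b=3\log(1/\eta)$. By the hypothesis on $\eta^2T$, from any initial value,

$$\mathbb P(|s_t|\le b)\le\eta\qquad\text{for }t\ge N/4 .\tag{18}$$

With constant probability there is exactly one hit, at a time $t_0\in[N/3,2N/3]$. Condition on that time. With constant probability, $\phi_0\in(0,\pi/2)$ and $s_0$ is so negative that the supermartingale gives $\mathbb P(s_{t_0}\ge0)\le1/2$. By (18), we then have $s_{t_0}<-b$ with probability at least $1/4$. Condition on such a state.

For the run on $S$, the supermartingale gives $\mathbb P(s_T\ge0)\le Ce^{-b/3}=C\eta$.

For the run on $S'$, the hit moves the angle into $[\eta/2,\pi/4]$. The submartingale gives $\mathbb Ef_{1/3}(s'_T)\ge c\eta^{2/3}$. The event $s'_T\le b$ contributes at most $C\eta^2+C\eta$ to this expectation, by (18). Hence $\mathbb P(s'_T>b)\ge c\eta^{2/3}$.

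With probability at least $c\eta^{2/3}-C\eta$, we therefore have both $s_T<0$ and $s_T'>b$. On this event the losses differ by at least $1/4$. ∎

### A.7 Proof of Theorem 4

Take $S'=S$, so that $\beta=0$. Define

$$Y_0=G,\qquad Y_{t+1}=(I+E_t)M_tY_t,\qquad \psi_t=\tfrac12\log\det(Y_t^\top Y_t).$$

Then $P_t=\mathsf p(Y_t)$. The inequality $\log\det B\le\operatorname{tr}(B-I)$ for positive definite $B$ gives

$$\psi_{t+1}-\psi_t\le\operatorname{tr}(P_t\bar A^t)+C\|E_t\|_{\mathcal D}+C\eta_t^2 .$$

Given the past, $\operatorname{tr}(P_t\bar A^t)$ lies in $[0,a_t]$ and has mean $a_t\operatorname{tr}(P_tC_S)$. Azuma's inequality, (4), and (7) imply that, except with probability $1/N$,

$$\psi_T-\psi_0\le\sum_ta_t\operatorname{tr}(P_tC_S)+C .\tag{19}$$

Except with probability $2/N$, Lemma 7 applies and $G\in\Omega$. Then (11) gives

$$Y_T=H_T^{-1}R_T\Lambda_{T,0}R_0^{-1}H_0G .$$

Let $Z$ consist of the first $r$ rows of $R_0^{-1}H_0G$. The singular values of $H_T^{-1}R_T$ are bounded below. Keeping one minor in the Cauchy–Binet formula and using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain

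$$\psi_T\ge\sum_ta_t\sum_{i\le r}\lambda_i+\log|\det Z|-Cr .\tag{20}$$

A standard Gaussian $r\times r$ matrix has least singular value below $x/\sqrt r$ with probability at most $2.35x$ (Sankar et al., 2006, Theorem 3.3). The matrix $R_0$ is independent of $G$ and within $1/12$ of $I$. Hence the first $r$ rows of $R_0^{-1}G$ have least singular value at least $c\delta/\sqrt r$, except with probability $\delta/2$.

By (12), these rows differ from $Z$ by at most $C\omega\sqrt{rL}\le Cc_0\delta/\sqrt r$. For small $c_0$, it follows that

$$\log|\det Z|\ge-r\log(C\sqrt r/\delta).$$

Finally, the arithmetic–geometric mean inequality and Markov's inequality give

$$\psi_0\le\frac r2\log\frac{\|G\|_F^2}{r}\le\frac r2\log\frac{2d}\delta,$$

except with probability $\delta/2$. Combining these bounds with (19) and (20) yields

$$\sum_ta_t\Big(\sum_{i\le r}\lambda_i-\operatorname{tr}(P_tC_S)\Big)\le Cr\log(2d/\delta).$$

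The expression in parentheses is $F_S(\widehat x^t)-\min_{\mathcal M}F_S\ge0$, and $a_t\ge\eta_t$. The total failure probability is at most $\delta+3/N$. ∎
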